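# Log-optimal anytime-valid E-values are hard to compute

Claude

*Autonomous unpublished manuscript*

**Abstract.** Koolen and Grünwald defined the log-optimal anytime-valid E-value for a composite null and asked whether hidden structure makes it efficiently computable. We show that even its value is hard to find. For a finite list of i.i.d. nulls on an alphabet that is part of the input, a uniform i.i.d. alternative and a uniformly random sample size, it is PSPACE-complete to distinguish value zero from value at least an inverse polynomial. With an exponentially small gap, the same holds for Bernoulli nulls, an exchangeable alternative and a stopping rule that depends only on counts. At these accuracies the fixed-sample and test-supermartingale problems take (randomised) polynomial time. Under geometric stopping with no horizon, we characterise when the value is positive for finite i.i.d. problems, and prove this question undecidable for finite Markov chains.

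**Keywords:** E-value, Anytime-valid E-value, Optional stopping, Implied target, Computational complexity, Undecidability

## 1. Introduction

A measure of evidence can only be used if it can be computed. This paper studies the cost of computing the optimal measure of evidence against a finite composite null under optional stopping.

We start from the log-optimal anytime-valid E-value (LOAVEV) of Koolen and Grünwald [10], which extends the fixed-sample criterion of [7]. Among processes that remain E-values under every stopping rule, it maximises the expected logarithm under a given alternative and a given stopping rule. The maximum is called the *implied target*. Outside a few closed-form cases, they obtain it from a convex program whose size is exponential in the horizon. They observe that the solution can depend on the order of the data even when every ingredient depends only on counts. In their Section 5 they ask whether some remnant of sufficiency, or any other structure, permits efficient computation.

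Much has been learned since. The optimiser exists in great generality [11], [4, Section 2.2]. The optimal growth rate for i.i.d. data is known, and test supermartingales on blocks attain it [15]. Corenflos [2] determined the loss relative to fixed-sample E-values in a Gaussian model, and Zhang et al. [20] give geometric criteria for the existence of useful E-values. These results might suggest that the anytime-valid problem is a small perturbation of the fixed-sample one. We show that computationally it is very different.

- Approximating the implied target to inverse-polynomial accuracy is PSPACE-complete, even when all distributions are i.i.d. and stopping ignores the data. Here the alphabet is part of the input (Theorem 4).
- For binary data, computing it to polynomially many bits is PSPACE-complete, even when every ingredient is a function of the counts (Theorem 5).
- Under geometric stopping, its positivity has an explicit criterion for finite i.i.d. problems and is undecidable for finite Markov chains (Theorems 10 and 11).

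We know of no earlier complexity lower bound for this problem. PSPACE-hardness is known for games against nature [13], for their approximation [1], and for multistage stochastic programs in which decisions affect probabilities [5]. The LOAVEV problem is convex, and the only control in its dual is when to stop. We use the interactive proof of Shamir [17] and Shen [18] to obtain a hard convex problem. Most of the work then lies in simulating that problem by optional stopping alone.

Section 2 sets up the problem and Section 3 states the hardness results. Section 4 treats two examples without a horizon, and Section 5 discusses limitations. The longer proofs are in the appendices.

## 2. Setup and problem motivation

We recall the definitions, fix two input formats, and describe the dual problem as a game.

### 2.1. Preliminaries

Fix a finite alphabet $\mathcal X$, a horizon $T$, a null $\mathcal H=\{P_1,\dots,P_k\}$ and an alternative $Q$. All are distributions on $\mathcal X^T$ with a common support, and we ignore prefixes of probability zero.

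A *stopping rule* $\tau$ gives the conditional probability $\tau(x^t)$ of stopping at each prefix, with $\tau(x^T)=1$. We write $P^\tau$ for the law of the stopped sequence. A process $E\ge0$ on prefixes is an *anytime-valid E-value* if its expectation under every $P_i^\tau$ is at most one.

Given a stopping rule $\sigma$, the implied target is
$$V=\sup_E\ \mathbb E_Q[\ln E_\sigma],$$
where $E$ ranges over anytime-valid E-values. Let $\mathcal B$ be the convex hull of all $P_i^\tau$, which is a polytope. We use the duality of [10, Theorem 5]:
$$V=\min_{\bar P\in\mathcal B}\mathrm{KL}(Q^\sigma\|\bar P).\tag{1}$$
Thus $V=0$ exactly when a mixture of optionally stopped nulls reproduces $Q^\sigma$.

### 2.2. The computational problem

We consider two kinds of instance.

- In a *dice instance*, each $P_i$ is i.i.d. with a listed distribution $p_i$ on $\mathcal X$. The alternative is i.i.d. uniform, and $\sigma$ stops at a uniform time in $\{0,\dots,T\}$ independently of the data.
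- In a *coin instance*, $\mathcal X=\{-1,+1\}$, each $P_i$ is i.i.d., $Q$ is exchangeable, and $\sigma(x^t)$ depends only on $t$ and the number of $+1$'s. Both $Q$ and $\sigma$ are given as tables indexed by counts.

All numbers are rationals written in binary, outcome probabilities are positive, and $T$ is written in unary. Let $N$ be the length of the input.

**Problem 1.** Given an instance and $\varepsilon\in(0,1/2]$, compute $V$ to within $\varepsilon$.

Two neighbouring problems are easy. The first is the fixed-sample value $\min_w\mathrm{KL}(Q\|\sum_iw_iP_i)$ on $n\le T$ outcomes, where $w$ ranges over priors [7]. The second is the maximum of $\mathbb E_Q[\ln E_\sigma]$ over test supermartingales, that is, non-negative processes that start at one and are supermartingales under every $P_i$.

**Proposition 2** (Easy neighbours). *Both values can be computed to within $\varepsilon$ in randomised time polynomial in $N$ and $1/\varepsilon$ for dice instances. For coin instances, deterministic time polynomial in $N$ and $\ln(1/\varepsilon)$ suffices.*

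**Proof.** For dice, restrict to $w_i\ge\varepsilon/k$, at a cost of at most $2\varepsilon$. The sampled loss $-\ln\sum_iw_iP_i(X^n)/Q(X^n)$ is convex and polynomially bounded, and its partial derivatives are at most $k/\varepsilon$ in absolute value. Stochastic gradient descent [12] therefore applies. For coins, the objective is a sum over $n+1$ counts, and the ellipsoid method applies.

The factors of a test supermartingale are constrained separately at each prefix (compare [16]). The best factor gains the divergence from $Q(\cdot\mid x^t)$ to the convex hull of the $p_i$. For dice this is one convex program. For coins the gains are summed by a recursion over counts. $\square$

### 2.3. A game of discarding weight

Put $r_i(x\mid x^t)=P_i(x\mid x^t)/Q(x\mid x^t)$, and let $S(x^t)=\prod_{s\le t}(1-\sigma(x^s))$ be the probability that $\sigma$ continues beyond $x^t$. A *weight process* assigns $\pi(x^t)\in\mathbb R^k_{\ge0}$ to each prefix with $t<T$, subject to
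$$\pi_i(x^tx)\le r_i(x\mid x^t)\,\pi_i(x^t).\tag{2}$$
Its *residuals* are
$$\Delta(x^t,x)=\sum_i\pi_i(x^t)\,r_i(x\mid x^t)-S(x^t).$$

One can picture a player who updates weights on the nulls by Bayes' rule and may then discard weight. The remaining mixture should have mass $S$ and predict like $Q$.

**Lemma 3** (Weights). *If some weight process has zero residuals, then $V=0$. Conversely, there is always a weight process such that for every $t<T$,*
$$\sum_{x^t,x}Q(x^tx)\,|\Delta(x^t,x)|\le\sqrt{2V}.$$

**Proof.** An element $\bar P\in\mathcal B$ is described by a prior $w$ and numbers $a_i(x^t)$, the probability of choosing $i$ and continuing beyond $x^t$ when shown this prefix. The only constraints are that $0\le a_i\le w_i$, that $a_i$ is non-increasing along paths, and that $a_i(x^T)=0$. Under the substitution $\pi_i=a_iP_i/Q$, monotonicity becomes (2). The probabilities of reaching $x^tx$ under $\bar P$ and $Q^\sigma$ differ by $Q(x^tx)\Delta(x^t,x)$.

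Averaging the residuals over $x$ gives $\sum_i\pi_i-S$. So if they vanish, the initial weights sum to at most one and a suitable $w$ exists. All reaching probabilities then agree, whence $\bar P=Q^\sigma$. For the converse, apply Pinsker's inequality to the minimiser in (1). $\square$

## 3. Hardness results

Our first theorem concerns fully i.i.d. problems (proof in Appendix B).

**Theorem 4** (Dice). *There is a constant $C$ for which the following problem is PSPACE-complete: given a dice instance with $V=0$ or $V\ge N^{-C}$, decide which holds.*

For the neighbouring problems, positivity is elementary. A test supermartingale with positive value exists exactly when the uniform distribution lies outside the convex hull of the $p_i$. At a fixed $n\ge2$, the value is positive exactly when no $p_i$ is uniform, because a mixture that matches the first two outcomes has zero variance.

One might hope that a small alphabet helps, since there are then few count vectors. At high accuracy it does not (proof in Appendix C).

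**Theorem 5** (Coins). *There is a constant $C$ for which the following problem is PSPACE-complete: given a coin instance with $V=0$ or $V\ge2^{-N^C}$, decide which holds.*

So unless P = PSPACE, no substitute for sufficient statistics reduces every coin instance, in polynomial time, to a program that can be solved as efficiently as the fixed-sample one.

The difficulty extends from the value to the evidence itself. A *scheme* is an algorithm that, given an instance, $\varepsilon$ and a random-access tape of random bits, evaluates a process $E$ at any requested prefix. With probability at least $3/4$ over the tape, $E$ must be anytime-valid and satisfy $\mathbb E_Q[\ln E_\sigma]\ge V-\varepsilon$.

**Corollary 6.** *Unless BPP = PSPACE, neither of the following exists for dice instances.*

*(a) A scheme with evaluation time polynomial in $N$ and $1/\varepsilon$.*

*(b) A polynomial-time test that receives the instance and $n$ independent stopped sequences and has the following two properties. It rejects with probability at most $0.05$ whenever each sequence follows some $P_i^\tau$, where $i$ and $\tau$ may vary between sequences. For some constant $c$, it rejects with probability at least $0.9$ under $Q^\sigma$ whenever $V>0$ and $n\ge(N+1/V)^c$.*

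*Without the limit on time, a test as in (b) exists.*

**Proof.** An anytime-valid $E$ satisfies $E(x^t)\le1/P_1(x^t)$. Hence $E'=(1-\varepsilon)E+\varepsilon$ is anytime-valid, loses at most $2\varepsilon$ in expected logarithm, and has $|\ln E'|\le\mathrm{poly}(N)+\ln(1/\varepsilon)$. For (a), take $\varepsilon=N^{-C}/8$ and estimate $\mathbb E_Q[\ln E'_\sigma]$ by sampling. This decides the problem of Theorem 4.

For (b), run the test on $\lceil(N+N^C)^c\rceil$ simulated draws from $Q^\sigma$. If $V=0$, their joint law is a mixture of null laws, so the test rejects with probability at most $0.05$. If $V\ge N^{-C}$, it rejects with probability at least $0.9$.

For the last claim, form $E'$ from the LOAVEV with $\varepsilon=\min(V,1)/4$, and reject when its product over the sequences reaches $20$. Markov's and Hoeffding's inequalities give the two bounds. $\square$

Both reductions pass through one intermediate problem. A *staged system* consists of variables $\xi_1,\dots,\xi_R$, each declared a *toss* or a *move*, and inequalities
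$$\sum_{s=1}^RA_{js}\xi_s\le b_j,\qquad j=1,\dots,M.\tag{3}$$
Tosses are independent uniform signs. A *strategy* makes each move a real function of the earlier tosses.

Deciding the truth of a quantified Boolean formula $\psi$ is PSPACE-complete [19]. In the reductions, "poly" denotes a quantity bounded by a fixed polynomial in the length of $\psi$. The next lemma is proved in Appendix A.

**Lemma 7** (Staged systems). *From $\psi$ one can compute in polynomial time a staged system with integer coefficients of magnitude poly, and a number $\gamma=1/\mathrm{poly}$, such that:*

- *if $\psi$ is true, some strategy with moves in $[0,1]$ always satisfies (3);*
- *if $\psi$ is false, every strategy violates some inequality by more than $\gamma$ with probability at least $1/2$.*

We close with upper bounds (proof in Appendix D). Part (a) supplies membership in PSPACE for both theorems. Part (b) shows that the gap in Theorem 4 cannot be made constant, unless PSPACE has randomised quasi-polynomial algorithms.

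**Proposition 8** (Upper bounds). *For dice and coin instances:*

*(a) Problem 1 can be solved in space polynomial in $N$ and $\ln(1/\varepsilon)$.*

*(b) There is a scheme with evaluation time $(N/\varepsilon)^{O((\ln N)/\varepsilon)}$.*

## 4. Two examples without a horizon

Now let $T=\infty$, and let $\sigma$ stop with a fixed probability $h\in(0,1)$ at each time. A process is anytime-valid if it is so up to every finite horizon. Dividing a zero-residual weight process by $S$ gives probability vectors that satisfy
$$\sum_i\pi_i(x^t)\,r_i(x\mid x^t)=1,\qquad(1-h)\,\pi_i(x^tx)\le r_i(x\mid x^t)\,\pi_i(x^t).\tag{4}$$

**Lemma 9.** *We have $V=0$ if and only if (4) has a solution on all finite prefixes.*

**Proof.** Given a solution, Lemma 3 and (1) yield $\mathbb E_Q[E_{\sigma\wedge T}]\le1$ for every finite $T$ and every anytime-valid $E$. Fatou's lemma and Jensen's inequality give $V=0$.

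If there is no solution, then by compactness there is none up to some finite horizon $T$. By Lemma 3 the problem for $\sigma\wedge T$ has positive value. Freezing its optimiser after time $T$ shows that $V>0$. $\square$

### 4.1. I.i.d. distributions

**Theorem 10.** *Let $P_1,\dots,P_k$ and $Q$ be i.i.d. on a finite alphabet, with positive one-outcome laws $p_i$ and $q$. Then $V=0$ if and only if $q$ is a convex combination of those $p_i$ that satisfy $p_i\ge(1-h)q$.*

**Proof.** The coefficients of such a combination form a constant solution of (4).

Conversely, the initial vectors of solutions form a compact set, which contains every vector that occurs in a solution. Take a solution whose initial vector has minimal support. Suppose that $p_i(x)<(1-h)q(x)$ for some $x$ and some $i$ in this support. Along $x,x,\dots$ the support cannot grow, and $\pi_i\to0$. A limit point has smaller support, which is a contradiction. $\square$

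For example, test $\{\mathrm{Ber}(0.4),\mathrm{Ber}(0.6)\}$ against a fair coin. Positive expected log-evidence is possible exactly when $h<0.2$.

### 4.2. Markov chains

**Theorem 11.** *Let $h=1/2$. It is undecidable whether $V>0$, given fully observed finite Markov chains $P_1,\dots,P_k,Q$ with rational transition probabilities, a common initial state and a common support.*

**Proof.** The following problem is undecidable [14, 6]. Given rational column-stochastic $d\times d$ matrices $A_a$ indexed by letters, a rational probability vector $u_0$ and $f\in\{0,1\}^d$, does some word satisfy $f^\top A_{a_n}\cdots A_{a_1}u_0>1/2$? (Kiefer [9] uses such automata to study distances between hidden Markov models.)

Use $2d+2$ nulls in three blocks, and write their weights as
$$\frac{1+u_j}{3(d+1)}\ \ (j\le d),\qquad\frac{1+v_j}{3(d+1)}\ \ (j\le d),\qquad\frac z3,\ \frac{1-z}3 .$$
The chains have the following control states.

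| State | Equation | Ordinary successors | Locked block |
|---|---|---|---|
| start | $u=u_0$ | all letters, check | $u$ |
| letter $a$ | $v=A_au$ | copy | $v$ |
| copy | $u=v$ | all letters, check | $u$ |
| check | $z=\frac12-f^\top u$ | sink | none |

Each control state also requires every block to have total weight $1/3$. Since $\sum_i\pi_i=1$, we can write its equations as $\sum_ie_{ji}\pi_i=0$ with $|e_{ji}|\le1/2$. Give the state two further successors $(j,\pm)$ for each equation. From these, and from the sink, all chains move to the sink.

Let $Q$ spread probability $1/2$ uniformly over the ordinary successors, and $1/2$ uniformly over the states $(j,\pm)$. On ordinary successors, set the ratio $r_i=1/2$ in the locked block and $r_i=5/4$ elsewhere. At check, set $r_i=1$. On $(j,\pm)$, use the ratio $2-r_i\pm e_{ji}$. These ratios are positive and average to one, so they define chains $P_i$.

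The equalities in (4) now say exactly that the equations of the current state hold. On an ordinary transition, locked weights cannot increase. Their total is fixed, so they stay unchanged. Hence at check, after the word $a_1\dots a_n$, every solution has $u=A_{a_n}\cdots A_{a_1}u_0$. Since $z\ge0$, this forces $f^\top u\le1/2$.

Conversely, suppose that this inequality holds for all words. Keep $u$ and $v$ probability vectors, and keep $z=1/2$ until check. Unlocked weights then grow by a factor of at most $2$, whereas (4) allows $5/2$. Outside the control states, update by Bayes' rule. This solves (4), and Lemma 9 completes the reduction. $\square$

## 5. Discussion

- *Size of the gaps.* The hard instances are constructed for the purpose, and their gaps are small. The anytime-valid process $Q/\max_iP_i$ is always within $\ln k$ of optimal. The results therefore concern accurate solution, and the growth rate over repeated experiments that motivates the criterion in [10]. Corollary 6(b) shows that the gap matters after polynomially many repetitions.
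- *Other objectives.* All three hardness theorems distinguish whether mixtures of stopped nulls can reproduce $Q^\sigma$. They apply equally to the question whether any anytime-valid E-value has $\mathbb E_Q[E_\sigma]>1$.
- *Open cases.* We do not know whether coin instances are hard at inverse-polynomial accuracy. In Theorem 5 the alternative is exchangeable on $T$ outcomes but need not be a mixture of i.i.d. coins, and stopping depends on the counts. All our reductions let $k$ grow.

## Appendix A. Proof of Lemma 7

We may assume that $\psi$ is in prenex conjunctive form, with at most three literals per clause and at most three occurrences of each variable. For the last condition, replace the occurrences of a variable by innermost existential copies, tied to it by a cycle of implications.

*The protocol.* We follow [17, 18], working over a finite field $\mathbb F$ of characteristic two. Represent a clause by $1-\prod(1-\text{literal})$, and let $\phi$ be the product of the clause polynomials. For a polynomial $f$ and a variable $y$, let $f_0,f_1$ be the restrictions to $y=0,1$, and define
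$$\forall_yf=f_0f_1,\qquad\exists_yf=1-(1-f_0)(1-f_1),\qquad L_yf=(1-y)f_0+yf_1 .$$
After each quantifier of $\psi$, insert $L_y$ for every variable quantified so far. The resulting string of operators, applied to $\phi$, evaluates to the truth value $v_0$ of $\psi$. Each suffix yields a polynomial of degree at most three in each variable.

Remove the operators from the left, one per round. Suppose that the operator in round $j$ acts on $y$. Let $g_j^*$ be the remaining expression as a polynomial in $y$, with the other variables at their current values. Draw a uniform challenge $\rho_j\in\mathbb F$, make it the current value of $y$, and put $v_j=g_j^*(\rho_j)$. Then $v_{j-1}=I_j(g_j^*)$, where according to the operator, $I_j(g)$ is
$$g(0)g(1),\qquad1-(1-g(0))(1-g(1)),\qquad\text{or}\qquad(1-a)g(0)+a\,g(1),$$
with $a$ the previous value of $y$.

Then add one round per clause, in which the challenge is assigned to no variable. Here $g_j^*$ is the constant equal to the product of the later clauses at the current values, and $I_j(g)$ is $g(0)$ times the value of the present clause. The same two identities hold.

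Let $\ell$ be the total number of rounds. Then $v_\ell=1$, and each $I_j$ depends on at most three earlier challenges. Choose $24\ell\le|\mathbb F|<48\ell$, and let $\mathcal G$ be the set of $|\mathbb F|^4$ polynomials of degree at most three.

*The system.* Round $j$ has moves $\mu_j(g)$ for $g\in\mathcal G$, followed by tosses that spell $\rho_j$. Impose $\mu_j\ge0$, $\sum_g\mu_j(g)\le1$, and
$$\mu_j\{g:I_j(g)=c\}\le\mu_{j-1}\{g:g(\rho_{j-1})=c\}\quad(c\in\mathbb F),\qquad1\le\mu_\ell\{g:g(\rho_\ell)=1\}.\tag{5}$$
For $j=1$ the right side of the first inequality is $\mathbf 1\{c=1\}$.

Each condition in (5) involves at most four challenges. To make it linear, write one copy for each sign pattern $a$ of the tosses involved, and add $\sum_s(1-a_s\xi_s)$, taken over those tosses, to its right side. This term is zero for the realised pattern and at least two otherwise. There are polynomially many copies.

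If $\psi$ is true, the point masses at $g_j^*$ satisfy all the inequalities.

Suppose that $\psi$ is false, and fix a strategy. Let $\bar\mu_j$ be the positive part of $\mu_j$ if that has mass at most two, and zero otherwise. Put
$$e_j=\bar\mu_j\{g\ne g_j^*:g(\rho_j)=v_j\}.$$
Distinct elements of $\mathcal G$ agree in at most three points, so $\mathbb E[e_j]\le6/|\mathbb F|$. Hence $\sum_je_j\le1/2$ with probability at least $1/2$.

On this event, suppose that all inequalities hold to within $\gamma=1/(4(\ell+1)(|\mathcal G|+1))$. Then $\bar\mu_j$ is the positive part of $\mu_j$. Let $m_j=\mu_j\{g:g(\rho_j)=v_j\}$ and $m_0=\mathbf 1\{v_0=1\}=0$. Taking $c=v_{j-1}$ in (5) gives
$$m_j\le\mu_j(g_j^*)+e_j\le m_{j-1}+(|\mathcal G|+1)\gamma+e_j .$$
Thus $m_\ell\le3/4$, which contradicts $m_\ell\ge1-\gamma$. $\square$

## Appendix B. Proof of Theorem 4

A *decay game* is driven by independent uniform signs $x_1,x_2,\dots$. A *play* consists of non-negative vectors $y(s)$, each a function of $x_1,\dots,x_s$, that obey the rule
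$$y_i(s)\le d_i(x_s)\,y_i(s-1).$$
The multipliers $d_i$ do not depend on time. The goal is to satisfy linear equations $Dy(s)=f(s)$ at every time.

We say that the game *encodes* $\psi$ if it is computable in polynomial time, its coefficients have magnitude poly, and:

- if $\psi$ is true, some play bounded by poly always satisfies all equations;
- if $\psi$ is false, every play misses some equation by at least $1/\mathrm{poly}$ with probability at least $1/2$.

By conditioning, the second property extends to plays that use additional independent randomness. The same is true in Lemma 7.

### B.1. From staged systems to decay games

Let $n=2R+1$ and $\delta=1/(10n)$, and use the times $0,\dots,n-1$. We store $\xi_l$ in a real register $v_l$. In the intended play, $v_l(s)=0$ for $s<2l$ and $v_l(s)=\alpha_l\xi_l$ for $s\ge2l$. For a move, $\alpha_l=1$. For a toss, $\xi_l=x_{2l}$ and $\alpha_l$ is defined below.

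A *gadget* for a register $v$ has a type $(d,e)\in\{(1,0),(1-\delta,0),(1-\delta,\delta)\}$ and a set $\mathcal T$ of times. It consists of two weights $y^\pm=B(s)\pm v(s)$, with multipliers $d\pm ex$. Here $B(0)=10n$ and
$$B(s)=\begin{cases}d\,B(s-1)&s\in\mathcal T,\\(1-2\delta)B(s-1)-2&\text{otherwise.}\end{cases}$$
Then $6n\le B(s)\le10n$. Outside $\mathcal T$, the rule holds whenever $|v|\le1$. At $s\in\mathcal T$, the rules for the two weights together say that
$$|v(s)-d\,v(s-1)-e\,x_sB(s-1)|\le e\,x_s\,v(s-1).\tag{6}$$

Give every register a gadget of type $(1,0)$ with $\mathcal T=\{2l-1\}\cup\{s>2l\}$. Give each toss two more gadgets: one of type $(1-\delta,0)$ with $\mathcal T=\{2l-1\}$, and one of type $(1-\delta,\delta)$ with $\mathcal T=\{2l\}$. Using the last of these, put $\alpha_l=\delta B(2l-1)\in[0.6,1]$.

For each inequality in (3), add a weight with multiplier one, equal to
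$$b_j-\sum_lA_{jl}v_l(s)/\alpha_l+(n-1-s)\Big(|b_j|+\sum_l|A_{jl}|\Big).$$
Formally, $v_l$ abbreviates $y^+-B$ for its first gadget. The formulas for all other weights are the equations of the game.

If $\psi$ is true, the intended play obeys all rules and equations.

Conversely, suppose that the equations hold to within $\varepsilon$ along a path. Then (6) holds to within $2\varepsilon$. For a toss, the two conditions at time $2l-1$ force $v_l(2l-1)=O(n\varepsilon)$, and the third then gives $v_l(2l)=\alpha_lx_{2l}+O(n\varepsilon)$. After time $2l$, every register changes by $O(n\varepsilon)$ in total. Non-negativity at time $n-1$ shows that the moves $\xi_l=v_l(2l)$ satisfy (3) to within $\mathrm{poly}\cdot\varepsilon$. By Lemma 7, the game encodes $\psi$.

### B.2. Building a clock

An i.i.d. alternative cannot supply an arbitrary function $f(s)$. We now arrange that every right side is a multiple of $H_s=T-s$, where $T=2n$.

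Let $c=1-1/(2T)$. Multiply $y(s)$ and $f(s)$ by $c^s$, and all multipliers by $c$. Extend $f$ and the intended play by zero for $s\ge n$.

For $t=1,\dots,n$, put $\lambda_t=1-1/H_t$ and $\kappa_t=2(c-\lambda_t)\lambda_t^{-t}$. Note that $\lambda_t^{-t}\le4$, $c-\lambda_t\ge1/(2T)$ and $\kappa_t\ge1/H_t$. For each $t$, add three weights $\beta,\omega,\chi$ with multipliers $\lambda_t,c,c$ and equations
$$\beta(s)-\omega(s)=H_s/H_t,\qquad\beta(s)+\chi(s)=\kappa_tH_s .$$
We claim that these force $\omega$ to follow
$$\omega_t(s)=\begin{cases}\lambda_t^{s-t}-H_s/H_t&s\le t,\\0&s>t.\end{cases}$$
The first expression vanishes at both $s=t$ and $s=t+1$. Therefore
$$\omega_t(s)-2\omega_t(s+1)+\omega_t(s+2)=H_t^{-2}\lambda_t^{s-t}\,\mathbf 1\{s<t\}.\tag{7}$$

*The choice $\omega=\omega_t$ is legal.* By (7), $\omega_t$ is convex, and it vanishes from time $t\le n$ on. So it is non-negative and obeys its rule. For $s\ge t$, both $\beta$ and $\chi$ are non-negative multiples of $H_s$, and $H_{s+1}/H_s\le\lambda_t\le c$. For $1\le s\le t$, the rule for $\beta$ holds with equality, and the rule for $\chi$ reads
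$$c\beta(s-1)-\beta(s)\le\kappa_t\big(1-H_{s-1}/(2T)\big).\tag{8}$$
The left side is at most $\kappa_t/2$ and the right side is at least $\kappa_t/2$. This rule also gives $\chi\ge0$ before time $t$.

*The choice is forced.* Suppose that the equations hold to within $\varepsilon$ along a path. Then (8) at $s=1$ holds to within $2\varepsilon$. Together with $\beta(1)\le\lambda_t\beta(0)$, it gives $\beta(0)\le\lambda_t^{-t}+4T\varepsilon$. Also, $\omega(t)\ge0$ gives $\beta(t)\ge1-\varepsilon$. The rule for $\beta$, applied forwards from $0$ and backwards from $t$, now yields $\beta(s)=\lambda_t^{s-t}+O(T\varepsilon)$ for $s\le t$. As $\omega$ cannot increase afterwards, $\omega(s)=\omega_t(s)+O(T\varepsilon)$ for all $s$.

*The clocks generate every right side.* For a row $f$, we seek $f=\sum_{t=1}^nz_tH_t^2\omega_t$. Both sides vanish for $s\ge n$, so it suffices to match third differences. By (7), this is the triangular system
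$$\frac{z_{s+1}}{\lambda_{s+1}}+\sum_{t>s+1}\frac{\lambda_t^{s-t}}{H_t}z_t=f(s)-3f(s+1)+3f(s+2)-f(s+3),\qquad0\le s<n .$$
It gives $|z_{s+1}|\le8\|f\|_\infty+\frac4n\sum_{t>s+1}|z_t|$, and hence $|z_t|\le8e^4\|f\|_\infty$.

Replace each $f$ by this combination of clock weights. Errors grow by a factor of at most poly. We obtain a game on the times $0,\dots,T-1$ that encodes $\psi$, with multipliers in $(0,c]$ and with $J$ equations of the form $Dy(s)=aH_s$.

### B.3. From decay games to dice

Let $K=\mathrm{poly}\ge1$ bound the entries of $D$ and $a$, and the sum $\sum_iy_i(s)$ in the intended play. Put $\zeta=1/(4T^2)$ and $\eta=\zeta/(16K)$.

The alphabet has $2JT$ letters: $J(T-1)$ copies of each sign, and $2J$ *probes* $(j,\pm)$. We specify a null by its ratios $r(+1),r(-1)$ to the uniform distribution on the signs, and by a vector $u\in\mathbb R^J$. On the probes its ratios are
$$r(j,\pm)=1+(T-1)\Big(1-\frac{r(+1)+r(-1)}2\Big)\pm\frac{u_j}{8TK}.$$
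The ratios then average to one. We use the following nulls.

- For each weight $y_i$, take $r(x)=d_i(x)$ and $u=D_{\cdot i}-\eta a$.
- Add four *balancing* nulls, indexed by a sign $x$ and a choice $\pm$. Take $r(x)=1\pm\zeta$, $r(-x)=1$ and $u=-\eta a$.

All probe ratios, and all ratios of balancing nulls, are at least $c$. We multiply weight processes by $T+1$, so that $S(x^s)$ becomes $H_s$.

*Suppose that $\psi$ is true.* Follow the intended play, reading each probe as the sign $+1$. Set $\pi_i=\eta y_i$, and give the balancing nulls the weights
$$\frac{H_s-\eta\sum_iy_i}4\pm\frac\eta{2\zeta}\sum_iy_i\,(1-d_i(x)).$$
Summing over all nulls gives $\sum\pi=H_s$, $\sum\pi\,r(\pm1)=H_s$ and $\sum\pi u=\eta(Dy-aH_s)=0$. Hence all residuals vanish.

The weights $\eta y_i$ obey (2), since their probe ratios are at least $c\ge d_i(+1)$. The balancing weights are within $1/16$ of $H_s/4$. They are therefore positive, and they obey (2) because $cH_{s-1}-H_s\ge1/2$. By Lemma 3, $V=0$.

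*Suppose that $\psi$ is false.* Take the weight process from Lemma 3, and let $\Delta^*=\max_{s<T,\,x}|\Delta(X^s,x)|$. Then $\mathbb E_Q[\Delta^*]\le\mathrm{poly}\cdot\sqrt V$.

Averaging the residuals gives $|\sum\pi-H_s|\le\Delta^*$. Subtracting those of $(j,+)$ and $(j,-)$ gives $|\sum\pi u_j|\le8TK\Delta^*$. Thus $y_i=\pi_i/\eta$ satisfies every equation to within $(8TK/\eta+K)\Delta^*$.

With probability at least $1/e$, the first $T-1$ outcomes contain no probe. Given this event, their signs are independent and uniform, and $y$ is a play of the game. So $\Delta^*\ge1/\mathrm{poly}$ with probability at least $1/(2e)$, and $V\ge1/\mathrm{poly}$.

All numbers in the construction are rationals of polynomial bit length, which completes the reduction. $\square$

## Appendix C. Proof of Theorem 5

We choose small positive rationals $\varepsilon,\eta,\delta$, in this order, each of the form $2^{-\mathrm{poly}}$. The notations $O(\varepsilon)$ and $O(\delta)$ hide factors $2^{\mathrm{poly}}$ that do not depend on the displayed parameter or on later ones.

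For the system of Lemma 7, put $C_{js}=\sum_{l\ge s}A_{jl}$ for $1\le s\le R+1$. With $\xi_0=0$,
$$\sum_{s=1}^RA_{js}\xi_s=\sum_{s=1}^RC_{js}(\xi_s-\xi_{s-1}).\tag{9}$$

### C.1. Storing variables in a polynomial

Let $G(\theta)=\prod_{j=1}^M(\theta-j)$. Every polynomial of degree at most $M$ has a unique representation
$$g(\theta)=X\,G(\theta)+\varepsilon\sum_ju_j\frac{G(\theta)}{\theta-j}.$$
Write $\|g\|=\max(|X|,\max_j|u_j|)$.

Let $\theta_1,\dots,\theta_k$ consist of $-1$, $M+1$ and, for each $j\le M$ and $1\le s\le R+1$, the pair
$$j-\varepsilon C_{js}+2s\varepsilon^2,\qquad j-\varepsilon C_{js}+(2s+1)\varepsilon^2 .$$
Put $W_i=\prod_{l\ne i}(\theta_i-\theta_l)$. The two points of a pair are adjacent, so their $W_i$ have opposite signs. Expanding around $j$ gives, for these two points,
$$g(\theta_i)/W_i=\pm w_i\big(u_j-C_{js}X+O(\varepsilon)\|g\|\big),\qquad w_i=\varepsilon\,|G'(j)/W_i|.\tag{10}$$
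Each sign occurs once. Call the point with the minus sign *active*.

### C.2. An ideal game

Let $K=8(R+1)\max|C_{js}|+4\max|b_j|+4$ and $\gamma'=\gamma/(2R+2)$. We define baselines $B_i(r)$ for $r=-1,\dots,R$.

At a paired point, $B_i(r)=\eta w_i\beta_i(r)$. Here $\beta_i$ drops by $K$ at each step and ends at $\beta_i(R)=K$, with two exceptions:

- at the active point of $(j,s)$ with $s\le R$, the drop from $s-1$ to $s$ is $\gamma'$;
- at the active point of $(j,R+1)$, the final value is $b_j+\gamma'$.

At the point $M+1$, the baseline is $R+2-r$. At the point $-1$, it is determined by $\sum_i\theta_iB_i(r)=0$. For small $\eta$, these two baselines are at least one and drop by at least one per step. The totals $Z_r=\sum_iB_i(r)$ are then positive and strictly decreasing.

In the ideal game a player sees signs $x_0,\dots,x_R$ in turn. After $x_r$, the player chooses a polynomial $g_r$ of degree at most $M$. We require $g_{-1}=g_0=0$, and $X(g_r)=x_r$ when $\xi_r$ is a toss. The numbers
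$$y_i(r)=B_i(r)+\eta\,g_r(\theta_i)/W_i\tag{11}$$
must be non-negative and non-increasing in $r$.

*If $\psi$ is true, the player can meet these requirements with margin $2^{-\mathrm{poly}}$.* Take $X(g_r)=\xi_r$ and $u_j(g_r)=\sum_{s\le r}C_{js}(\xi_s-\xi_{s-1})$. Every form $u_j-C_{js}X$ is at most $K/4$ in absolute value, and for $s\le R$ it is unchanged at step $s$. By (9), $u_j(g_R)\le b_j$. The claim follows from (10) for small $\varepsilon$, and at the two outer points for small $\eta$.

*If $\psi$ is false, the player cannot meet them on all sign sequences, even to within $O(\delta)$.* Suppose otherwise. Non-negativity at both points of each pair gives
$$|u_j-C_{js}X|\le\mathrm{poly}+O(\varepsilon)\|g_r\|.$$
Since $C_{j,R+1}=0$ and some $C_{js}$ is a non-zero integer, $\|g_r\|\le\mathrm{poly}$. Put $\xi_r=X(g_r)$. The active points now give, up to errors $O(\varepsilon)+O(\delta)$,
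$$u_j(g_s)-u_j(g_{s-1})\ge C_{js}(\xi_s-\xi_{s-1})-\gamma',\qquad u_j(g_R)\le b_j+\gamma' .$$
Summing and using (9), we find that (3) always holds to within $\gamma$. Fixing the signs that are not tosses yields a strategy that contradicts Lemma 7.

It remains to express (11) through moments. Every vector in $\mathbb R^k$ equals $(g(\theta_i)/W_i)_i$ for a unique $g$ of degree below $k$. For $f$ of degree below $k$, Lagrange interpolation shows that $\sum_if(\theta_i)/W_i$ is the coefficient of $\theta^{k-1}$ in $f$.

Put $J_0=k-1$, $J_r=k-1-M$ for a toss, and $J_r=k-2-M$ for a move. All of these are at least two. Taking $f=\theta^lg$, we see that $y(r)$ has the form (11) with an admissible $g_r$ exactly when
$$\sum_i\theta_i^l\,y_i(r)=\sum_i\theta_i^l\,B_i(r)+\eta\,x_r\mathbf 1\{\xi_r\text{ is a toss},\ l=J_r\},\qquad0\le l\le J_r .\tag{12}$$
These equations have full row rank, with a right inverse of norm $2^{\mathrm{poly}}$.

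### C.3. The coin instance

Let $p_i(x)=(1+\delta\theta_ix)/2$. Define *looks* at the times $t_0=1$ and $t_{r+1}=t_r+J_r$, and let $T=t_{R+1}$.

The rule $\sigma$ stops only at looks. At look $r\le R$, call a prefix *live* if its number of $+1$'s is $r$ or $r+1$, and set $x_r=-1$ or $x_r=+1$ respectively. At a live prefix, continue with probability $Z_r/Z_{r-1}$. Otherwise stop. Both live counts can be reached from either live count at the previous look. Along a path that stays live, $S=Z_r/Z_{-1}$.

For an outcome sequence $o^t$, put $L_{o^t}(\theta)=\prod_{s\le t}(1+\delta\theta o_s)$. At a live prefix,
$$L=K_r\cdot(1+\delta\theta x_r),\qquad K_r=(1+\delta\theta)^r(1-\delta\theta)^{t_r-1-r}.$$
Consider the polynomials $1$, $\theta$ and $K_r\theta^l$ for $0\le r\le R$ and $2\le l\le J_r+1$. Their degrees are $0,\dots,T$, each occurring once. So we may define a linear functional $\Phi$ by $\Phi(1)=1$, $\Phi(\theta)=0$ and
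$$\Phi(K_r\theta^l)=\frac{\sum_i\theta_i^lB_i(r)}{Z_r}\quad(2\le l\le J_r),\qquad\Phi(K_r\theta^{J_r+1})=\frac{\eta\,\mathbf 1\{\xi_r\text{ is a toss}\}}{\delta Z_r}.$$
Set $Q(o^t)=2^{-t}\Phi(L_{o^t})$. These numbers are consistent in $t$ and depend only on counts.

To check positivity, put $z=\delta\theta$. The basis $1,z,K_rz^l$ is triangular, with leading coefficients $\pm1$ and integer coefficients of magnitude at most $2^T$. Its inverse therefore has entries of magnitude $2^{\mathrm{poly}}$. Each $K_rz^l$ vanishes to second order at zero, and $\Phi(K_rz^l)=O(\delta^2)$. Expanding in this basis gives
$$\Phi(L_{o^t})=1+O(\delta^2),\qquad\Phi(K_r)=1+O(\delta^2),\qquad\Phi(K_r\theta)=O(\delta).$$
So for small $\delta$, $Q$ is a positive exchangeable distribution, and every ratio $P_i/Q$ is $1+O(\delta)$.

At a live prefix, put $m_l=\Phi(L\theta^l)/\Phi(L)$. We have $\Phi(L\theta^l)=\Phi(K_r\theta^l)+\delta x_r\Phi(K_r\theta^{l+1})$. Hence $Z_rm_l$ equals the right side of (12) up to $O(\delta)$, for $0\le l\le J_r$.

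A product of $l$ distinct outcomes from the next block has expectation $(\delta\theta_i)^l$ under $P_i$, and conditional expectation $\delta^lm_l$ under $Q$. So the mixture $\sum_i\pi_iP_i$ agrees on the next block with $S$ times the conditional law of $Q$ exactly when
$$\sum_i\theta_i^l\pi_i=S\,m_l,\qquad0\le l\le J_r .\tag{13}$$

*Suppose that $\psi$ is true.* Start with $\pi=B(-1)/Z_{-1}$, which has zero residuals at the root. At each live look, take $y(r)/Z_{-1}$ from the ideal game and correct it by $O(\delta)$ so that (13) holds exactly. Between looks use equality in (2), and once a path ceases to be live use $\pi=0$. All residuals vanish. For small $\delta$, the margin in the ideal game ensures non-negativity and (2) at the looks. Thus $V=0$.

*Suppose that $V\le\delta^{2T+2}$.* Every prefix has $Q$-probability at least $2^{-T-1}$. So Lemma 3 gives a weight process whose residuals are all $O(\delta^{T+1})$. Between looks $S$ is constant, and hence the total slack in (2) is $O(\delta^{T+1})$ at each step. Propagating through a block and dividing by $\delta^l$ shows that (13) holds to within $O(\delta)$.

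Fix a block of outcomes for each transition between live counts. Along the resulting paths, correct $Z_{-1}\pi$ by $O(\delta)$ so that (12) holds exactly. This is a play of the ideal game that meets all requirements to within $O(\delta)$, so $\psi$ is true.

A false formula therefore gives $V>\delta^{2T+2}=2^{-\mathrm{poly}}$. The instance is computable in polynomial time, as required. $\square$

## Appendix D. Proof of Proposition 8

Put $Z=k(T+1)$. Describe $\bar P\in\mathcal B$ by the numbers $a_i$ from the proof of Lemma 3. Let $b_t^i=a_i(x^{t-1})-a_i(x^t)$, reading $a_i(x^{-1})$ as $w_i$. Then $\bar P(x^t)=\sum_iP_i(x^t)b_t^i$.

(a) Mix the minimiser of (1), with weight $\varepsilon$, with the choice $b\equiv1/Z$. Then round all $w_i$ and $a_i$ down to multiples of $\varepsilon^2/Z$. This preserves monotonicity and raises the objective by at most $-2\ln(1-\varepsilon)$. Allowing $\sum_iw_i\le1$ does not lower the minimum.

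The minimum over this grid is a recursion of depth $O(T)$. It alternates minimisation over vectors of polynomial bit length with summation over outcomes. Depth-first evaluation, with logarithms computed to polynomially many bits, uses polynomial space.

(b) We use an EM iteration, in the spirit of [3], with nested sampling as in [8]. Put $L_t^i=P_i(x^t)/Q(x^t)$ and start from $b\equiv1/Z$. Given $b$, let $E^b=Q^\sigma/\bar P$. By (1), $\mathbb E_Q[\ln E^b_\sigma]\ge V$. Define
$$\rho_t^i=E_t^bL_t^ib_t^i+\frac\varepsilon Z,\qquad C_t^i=\mathbb E_Q\Big[\sum_{s>t}\rho_s^i\,\Big|\,x^t\Big].$$
On every path $\sum_{i,t}\rho_t^i=1+\varepsilon$, and $C_t^i\ge\varepsilon/Z$ for $t<T$.

Estimate each $C_t^i$ by an average $\hat C_t^i$ over $\mathrm{poly}(N/\varepsilon)$ sampled continuations, using a separate part of the tape for each prefix and iteration. By Hoeffding's inequality and a union bound, with probability at least $3/4$ all estimates in $n=\lceil(\ln Z)/\varepsilon\rceil$ iterations are correct within a factor $e^{\varepsilon/(T+1)}$.

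Define the next iterate $b'$ by a prior proportional to $\rho_0^i+\hat C_0^i$ and the stopping probabilities $\rho_t^i/(\rho_t^i+\hat C_t^i)$. Then
$$\frac{\rho_t^i}{b_t'^{\,i}}=\Big(\sum_j(\rho_0^j+\hat C_0^j)\Big)\prod_{s=1}^t\frac{\rho_s^i+\hat C_s^i}{\hat C_{s-1}^i}\le e^{3\varepsilon}\prod_{s=1}^t\frac{\rho_s^i+C_s^i}{C_{s-1}^i}.$$
The last product is a test martingale under $Q$. After dividing by $L_t^i$, we see that $e^{-3\varepsilon}E^b_t\,b_t^i/b_t'^{\,i}$ lies below a test martingale under $P_i$.

Take geometric means over the $n$ iterations, and bound them by arithmetic means. The ratios $b/b'$ telescope to at least $1/Z$. So $e^{-3\varepsilon}Z^{-1/n}$ times the geometric mean of the $E^b$ is anytime-valid, and its expected logarithm is at least $V-4\varepsilon$. Round it down with relative error $\varepsilon$, and rescale $\varepsilon$.

One evaluation of $b'$ needs $\mathrm{poly}(N/\varepsilon)$ evaluations of $b$. The recursion has depth $n$, which gives the stated time. $\square$
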